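# On the Collapse of High Dimensional Batches in Deep Batch-Normalized ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean field theory of batch normalization assumes that depth drives the Gram matrix of a batch to a fixed point at which all samples are equivalent. We test this assumption for ReLU and leaky ReLU networks fed with $B$ independent random inputs of dimension $p$, with $B$ and $p$ both large, and find three regimes. Above an explicit threshold $p_*\asymp B^2\log B$, the assumption holds. Between $B\log^3B$ and $p_*$, the Gram matrix converges to another fixed point, at which the longest input carries a constant fraction of the variance. Below $B\log^3B$, and in particular when $p$ is proportional to $B$, the batch collapses: at an explicit depth of order $\sqrt{p/\log B}$, almost all of its variance is carried by its few longest inputs.

## 1 Introduction

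Batch normalization (Ioffe & Szegedy, 2015) is a standard component of deep networks. One explanation of its success is that it keeps the samples of a batch apart as they pass through many random layers. For linear networks, Daneshmand et al. (2020; 2021) showed that normalization prevents rank collapse and, under a mild assumption, makes the samples nearly orthogonal. Their experiments suggest that the rank is also preserved with ReLU activations.

Nonlinear networks are usually studied at infinite width, where the Gram matrix of the batch follows a deterministic recursion derived by Yang et al. (2019). This recursion has a permutation symmetric fixed point. Yang et al. prove that it is locally stable for ReLU, and prove global convergence to it for the identity activation. They observe symmetry breaking for fast growing activations, but report that ReLU and leaky ReLU lead to the symmetric point in simulations. Convergence to this point is their Assumption 1. The finite width bounds of Joudaki et al. (2023), which assume geometric ergodicity, are centered at the same point.

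Nachum et al. (2024) found a different behavior when the batch is centered but not rescaled. In their experiments one sample, typically that of largest norm, escapes from the others. They prove such an escape in a simplified model with one-dimensional inputs, together with a stability result. They leave untreated the full layer, which combines centering, rescaling and ReLU. To our knowledge, it has thus remained open what this layer does to a typical batch at large depth.

We address this question for inputs with independent entries. We find the exact dimension $p_*$ at which convergence to the symmetric point breaks down, and we identify the limit that replaces it. We then locate a second transition, at $p\asymp B\log^3B$, below which a few samples take over almost all the variance. The proofs follow the nonlinear recursion over a number of layers that grows with $B$, and far away from the symmetric point.

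*Notations.* We write $\|\cdot\|$ for the Euclidean and operator norms, and $|\cdot|$ for the largest absolute entry of a vector or matrix. The average of the entries of a vector $y$ is $\bar y$, and $y^2$ is its entrywise square. The canonical basis is $(e_j)$, the entrywise product is $\circ$, and $P=I-\frac1B\mathbf 1\mathbf 1^{\mathsf T}$.

Section 2 sets up the model. Section 3 states the main theorem, Section 4 evaluates its constants for ReLU, and Section 5 lists what remains open.

## 2 Problem Statement and Preliminaries

Let $x_1,\dots,x_B\in\mathbb R^p$ be a batch. Each layer multiplies it by a fresh matrix with i.i.d. Gaussian entries, normalizes every neuron to mean zero and variance one over the batch, and applies an activation $\sigma$. At infinite width, the centered Gram matrices obey (Yang et al., 2019)

$$G_0=P\Big\{\tfrac1p x_i^{\mathsf T}x_j\Big\}_{i,j=1}^BP,\qquad G_{\ell+1}=P\,\mathbb E\Big[\sigma\Big(\tfrac{\sqrt B\,h}{\|h\|}\Big)\sigma\Big(\tfrac{\sqrt B\,h}{\|h\|}\Big)^{\mathsf T}\Big]P,\quad h\sim\mathcal N(0,G_\ell).\tag{1}$$

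The update does not depend on the scale of $G_\ell$, and we set $\hat G_\ell=(B-1)G_\ell/\operatorname{tr}G_\ell$. The symmetric fixed point is $\hat G=P$.

We take $\sigma(t)$ proportional to $\max(t,\varsigma t)$ for a fixed $\varsigma\in[0,1)$, scaled so that $\operatorname{Var}\sigma(\xi)=1$ for $\xi\sim\mathcal N(0,1)$. Define the positive numbers

$$d_1=(\mathbb E\,\xi\sigma(\xi))^2,\qquad d_2=(\mathbb E\,\sigma(\xi))^2,\qquad d_0=1-d_1=(\tfrac\pi2-1)d_2.$$

For a covariance matrix $G$, let $s_i=\sqrt{G_{ii}}$, $\rho_{ij}=G_{ij}/(s_is_j)$ and $\Phi(G)=\mathbb E\,\sigma(h)\sigma(h)^{\mathsf T}$ with $h\sim\mathcal N(0,G)$. The arc-cosine formula (Cho & Saul, 2009) gives

$$\Phi(G)=d_1G+d_2\,ss^{\mathsf T}+H,\qquad H_{ij}=s_is_j\psi(\rho_{ij}),\qquad \psi(\rho)=d_2\big(\sqrt{1-\rho^2}+\rho\arcsin\rho-1\big).\tag{2}$$

Since $d\psi/d\rho=d_2\arcsin\rho$, we have $\psi(\rho)=\sum_{k=2,4,\dots}\psi_k\rho^k$ with $\psi_k>0$ and $\sum_k\psi_k=d_0$. In particular, $0\le\psi(\rho)\le d_0\rho^2$.

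For nearly orthogonal samples, $H\approx d_0\operatorname{diag}(s^2)$. The centered kernel $P\Phi P$ then has a linear part, a diagonal part, and a rank one part made of norm fluctuations. This splitting is due to Liao & Couillet (2018), following El Karoui (2010).

Rescaling is handled by the Laplace representation of Yang et al. (2019, Theorem 3.2). Put $G^{(t)}=G(I+2tG)^{-1}$. For $G$ of rank at least three, let $\langle\cdot\rangle$ denote the average over $t>0$ with density proportional to $\omega_G(t)=\det(I+2tG)^{-1/2}$. Inserting $\|h\|^{-2}=\int_0^\infty e^{-t\|h\|^2}dt$ in (1) shows that $G_{\ell+1}$ is a positive multiple of $\mathcal T(G_\ell)$, where

$$\mathcal T(G)=\big\langle P\,\Phi(G^{(t)})\,P\big\rangle.\tag{3}$$

The map $\mathcal T$ is homogeneous of degree one.

**Assumption 1 (Data and growth rate).** As $B\to\infty$:

1. the entries of the $x_i$ are i.i.d. copies of a fixed sub-Gaussian variable $x$ with $\mathbb Ex=0$, $\mathbb Ex^2=1$ and $\nu=\operatorname{Var}(x^2)>0$;
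2. $p\ge B^{c_0}$ for some fixed $c_0>0$.

The analysis starts from the following observation. Let $\delta_i$ be the relative excess variance of sample $i$. Near $P$, we will show that one layer acts approximately as

$$\delta_i\mapsto\delta_i+q\big(\delta_i^2-b\,\delta_i-\overline{\delta^2}\big),\qquad q=\frac{d_2}4,\qquad b=\frac{2+d_0}{qB}.\tag{4}$$

Normalization supplies the restoring term $-b\delta_i$, whose coefficient is only of order $1/B$. The rank one part of (2) supplies the quadratic term, which wins once $\delta_i>b$. At the input, $\max_i\delta_i\approx\sqrt{2\nu\log B/p}$. Comparing the two gives the first threshold. Most of the work is to describe what happens after (4) ceases to apply.

## 3 Main Results

Define

$$p_*=\frac{2\nu\log B}{b^2},\qquad \ell_*=-\frac{B}{2+d_0}\log\Big(1-\sqrt{p/p_*}\Big)\quad\text{for }p<p_*.$$

Let $a_*$ be the positive fixed point of

$$\varphi_\infty(a)=(1+d_2)\Big(\frac1{J(a)}-1\Big),\qquad J(a)=\mathbb E\frac1{1+a\xi^2}.$$

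Finally, let $\mathcal S_k(\ell)$ be the share of the variance carried at depth $\ell$ by the $k$ longest inputs. That is, $\mathcal S_k(\ell)$ is the sum of $(G_\ell)_{ii}/\operatorname{tr}G_\ell$ over the $k$ indices with largest $\|x_i\|$.

**Theorem 1 (Three regimes).** Let Assumption 1 hold and fix $\varepsilon\in(0,1)$. The following statements hold with probability tending to one as $B\to\infty$.

**(i) Symmetry.** If $p\ge(1+\varepsilon)p_*$, then $\hat G_\ell\to P$ as $\ell\to\infty$.

If instead $p\le(1-\varepsilon)p_*$, then $|\hat G_\ell-P|\le\varepsilon$ for all $\ell\le(1-\varepsilon)\ell_*$, and moreover:

**(ii) One outlier.** If $p/(B\log^3B)\to\infty$, then $\hat G_\ell$ converges, as $\ell\to\infty$, to a multiple of
$$P+(r_*-1)ff^{\mathsf T},\qquad f=Pe_i/\|Pe_i\|.$$
Here $x_i$ is the longest input and $r_*=(a_*+o(1))B$ is deterministic. For all $\ell\ge(1+\varepsilon)\ell_*$,
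$$\Big|\mathcal S_1(\ell)-\frac{a_*}{1+a_*}\Big|\le\varepsilon.$$

**(iii) Collapse.** If $p/(B\log^3B)\to0$, and $k=k(B)\to\infty$ arbitrarily slowly, then
$$\mathcal S_k(\ell)\ge1-\varepsilon\quad\text{for some }\ell\in[(1-\varepsilon)\ell_*,(1+\varepsilon)\ell_*].$$

The proof is given in the Supplementary Material.

Parts (i) and (ii) show that Assumption 1 of Yang et al. (2019) holds for typical batches just above $p_*$ and fails for typical batches just below it. Part (iii) covers the proportional regime $p\asymp B$. The sum of the $k$ largest eigenvalues dominates the sum of any $k$ diagonal entries, so almost all the trace of $G_\ell$ then lies in $k$ eigenvalues. In this sense, batch normalization does not prevent rank collapse in ReLU networks, even for white Gaussian inputs.

The constant $a_*$ is well defined by the next lemma.

**Lemma 1 (Size of the outlier).** The function $\varphi_\infty$ is increasing and strictly concave. It has a unique positive fixed point $a_*$, at which its slope lies in $(0,1)$. Its iterates converge to $a_*$ uniformly on compact subsets of $(0,\infty)$.

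*Proof.* The function $J$ decreases, and the Cauchy–Schwarz inequality gives $2(\partial_aJ)^2<J\,\partial_a^2J$. Hence $1/J$ is increasing and strictly concave. Also $\varphi_\infty(0)=0$, the slope at zero is $1+d_2>1$, and $\varphi_\infty(a)/a\to0$ as $a\to\infty$ because $aJ(a)\to\mathbb E\xi^{-2}=\infty$. All claims follow. ∎

**Remark 1 (The second threshold).** An outlier with variance of order $B$ raises the average norm $\bar s$ by order $B^{-1/2}$. This stabilizes the samples whose excess is smaller than that. When the longest input escapes, the next ones have excess of order $\log^{3/2}B/\sqrt p$. For $p\gg B\log^3B$ they are pulled back, and for $p\ll B\log^3B$ they escape as well.

**Remark 2 (Scope).** Part (iii) proves that the collapse occurs. It does not identify the limit of $G_\ell$ afterwards. Since it concerns a finite depth, it also holds for sufficiently wide finite networks, by the law of large numbers applied layer by layer. We give no bound on the required width.

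## 4 Numerical Values for ReLU

For ReLU and Gaussian inputs, $d_2=1/(\pi-1)$ and $\nu=2$, which gives the following values.

| Quantity | Value |
|---|---|
| Critical excess variance $b$ | $(10\pi-12)/B\approx19.4/B$ |
| Critical dimension $p_*$ | $B^2\log B/(5\pi-6)^2$ |
| Depth $\ell_*$ when $p\ll p_*$ | $(1+o(1))\,2(\pi-1)\sqrt{p/\log B}$ |
| Share $a_*/(1+a_*)$ of a single outlier | $\approx0.28$ |

The linear coefficient in (4) is $1-\frac{5\pi-6}{2(\pi-1)B}$. This agrees, up to $O(B^{-2})$, with the exact eigenvalue in Theorem 3.7 of Yang et al. (2019).

For $B=p=1024$, the formula gives $\ell_*\approx55$. The window between $B\log^3B$ and $p_*$ opens only when $B$ is of order $10^4$. These figures are evaluations of asymptotic formulas, not simulations, and the corrections may decay only logarithmically.

## 5 Conclusion

In a deep batch-normalized ReLU network, the fate of a high dimensional random batch is decided by the extreme values of its input norms. The largest norm determines whether and when the symmetry breaks. The next ones determine whether a single outlier forms or the batch collapses.

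Three questions remain: the limit of the Gram matrix after the collapse, the behavior in the critical windows $p\asymp B\log^3B$ and $p\sim p_*$, and the effect of residual connections.

## References

- Agarwal, N., Awasthi, P., and Kale, S. A deep conditioning treatment of neural networks. *ALT*, 2021.
- Cho, Y. and Saul, L. Kernel methods for deep learning. *NeurIPS*, 2009.
- Daneshmand, H., Kohler, J., Bach, F., Hofmann, T., and Lucchi, A. Batch normalization provably avoids rank collapse for randomly initialised deep networks. *NeurIPS*, 2020.
- Daneshmand, H., Joudaki, A., and Bach, F. Batch normalization orthogonalizes representations in deep random networks. *NeurIPS*, 2021.
- El Karoui, N. The spectrum of kernel random matrices. *Annals of Statistics*, 2010.
- Ioffe, S. and Szegedy, C. Batch normalization: accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.
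- Joudaki, A., Daneshmand, H., and Bach, F. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076; *ICML*, 2023.
- Liao, Z. and Couillet, R. On the spectrum of random features maps of high dimensional data. *ICML*, 2018.
- Nachum, I., Bondaschi, M., Gastpar, M., and Khina, A. Batch normalization decomposed. arXiv:2412.02843, 2024.
- Petrov, V. V. *Sums of Independent Random Variables*. Springer, 1975.
- Yang, G., Pennington, J., Rao, V., Sohl-Dickstein, J., and Schoenholz, S. A mean field theory of batch normalization. *ICLR*, 2019.

---

# Supplementary Material

## A Proof of Theorem 1

Throughout, $B$ is large and a prime denotes the value one layer later. The constants $c,C>0$, and those in $O(\cdot)$, may change from line to line. They do not depend on $B$, $\ell$, $t$ or the sample index. We write $\tau=Bt$.

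### A.1 The average over $t$

Suppose that $\operatorname{tr}G\le MB$ for a constant $M$. Suppose also that either $G\succeq\lambda P$ for a constant $\lambda>0$, or $|QGQ-Q|\le1/100$, where $Q$ is the centering projection on all indices or on all but one. Then

$$e^{-M\tau}\le\omega_G(t)\le(1+c\tau)^{-25},\qquad\text{hence}\qquad\langle\tau^{20}\rangle=O(1),\quad\langle1_{\tau\le1}\rangle\ge c.\tag{5}$$

The lower bound follows from $\log(1+x)\le x$. For the upper bound, the eigenvalues of $G$ dominate those of $N=\lambda P$ or $N=QGQ$, and in both cases $\|N\|\le\operatorname{tr}N/50$. Concavity of the logarithm then gives $\det(I+2tG)\ge(1+2t\operatorname{tr}N/50)^{50}$.

### A.2 One layer near the symmetric and outlier states

A symmetric $X$ with $X\mathbf 1=0$ can be written uniquely as $P\operatorname{diag}(\delta)P+E$, where $E$ has zero diagonal and zero row sums. This decomposition is also used by Yang et al. (2019). We have $X_{ii}=(1-2/B)\delta_i+\bar\delta/B$, $\operatorname{tr}X=(B-1)\bar\delta$ and $|X|\asymp|\delta|+|E|$. The *symmetric coordinates* of $G$ are the pair $(\delta,E)$ for $X=\hat G-P$. They satisfy $\bar\delta=0$.

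Let $f=Pe_1/\|Pe_1\|$, $Q=P-ff^{\mathsf T}$ and $S_r=\sqrt r\,ff^{\mathsf T}+Q$. Then $Q$ is the centering projection on $\{2,\dots,B\}$, and $\sum_j|f_j|\le2$. After scaling $G$ so that $\operatorname{tr}QGQ=B-2$, define its *outlier coordinates* $(r,\beta,\delta,E)$ by

$$G=S_r(P+X)S_r,\qquad X=f\beta^{\mathsf T}+\beta f^{\mathsf T}+\Delta,\qquad\Delta=Q\operatorname{diag}(\delta)Q+E.$$

Explicitly, $r=f^{\mathsf T}Gf$, $\beta=QGf/\sqrt r$, and $\Delta=QGQ-Q$ is decomposed as above on $\{2,\dots,B\}$. Put

$$\gamma_0=\frac1{1+2t},\qquad\gamma=\frac1{1+2tr},\qquad u=\frac{r\gamma}{\gamma_0}=1+(r-1)\gamma,$$

and let $\langle\cdot\rangle_r$ be the average associated with $S_r^2$.

**Lemma 2.** There is $\varepsilon_0>0$ with the following property. Let $G=P+X\succeq0$ in symmetric coordinates, with $|X|\le\varepsilon_0$. Then $\mathcal T(G)=Z\,(P+X')$, where $\operatorname{tr}X'=0$, $Z=1+O(1/B+|X|^2)$, and

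$$\delta'=\delta+q\big(\delta^2-b\delta-\overline{\delta^2}\,\mathbf 1\big)+O(\mathcal E),\qquad|E'|\le d_1|E|+O\big(|X|^2+|X|/B\big).$$

Here $\mathcal E=|E|^2+|E|/B+|X|^3+|X|/B^2$.

**Lemma 3.** Let $G\succeq0$ have outlier coordinates with $1\le r\le2a_*B$ and $|X|\le\varepsilon_0$. Then those of $\mathcal T(G)$ satisfy

$$\begin{aligned}
r'&=\varphi(r)\,(1+O(|X|^2)),&\delta'&=\delta-\theta_1\beta+O(|X|^2+|X|/B),\\
E'&=d_1E+O(|X|^2+|X|/B),\qquad&\beta'&=\theta_2\beta+\theta_3\delta+O(|X|^2+|X|/\sqrt B),
\end{aligned}$$

where

$$\varphi(r)-1=(1+O(1/B))\,\big\langle u-1+d_2(\sqrt u-1)^2\big\rangle_r,\tag{6}$$

$$\theta_1=\frac{2d_0\sqrt r}B\langle\gamma\rangle_r,\qquad\theta_2=d_1\langle\gamma\rangle_r\sqrt{\frac r{\varphi(r)}},\qquad\theta_3=\frac{d_2\langle\sqrt u-1\rangle_r}{2\sqrt{\varphi(r)}}.$$

Moreover, $\varphi(aB)/B\to\varphi_\infty(a)$ in $C^1$ on compact subsets of $(0,2a_*]$.

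*Common part of the proofs.* In both lemmas $G=S_r(P+X)S_r$, with $r=1$ in Lemma 2. Let $\Gamma=\gamma ff^{\mathsf T}+\gamma_0Q$, $\Lambda=P-\Gamma$ and $V=\Lambda^{1/2}X\Lambda^{1/2}$. On $\mathbf 1^\perp$ we have $I+2tS_r^2(P+X)=\Gamma^{-1}(I+\Lambda X)$. This gives the exact identities

$$G^{(t)}=\gamma_0S_u\big(P+\Gamma^{1/2}(X-W)\Gamma^{1/2}\big)S_u,\qquad W=X\Lambda^{1/2}(I+V)^{-1}\Lambda^{1/2}X,\tag{7}$$

and $\omega_G=\omega_{S_r^2}\det(I+V)^{-1/2}$.

Since $X\succeq-P$, we have $I+V\succeq\gamma I$, so $0\preceq W\preceq\gamma^{-1}X\Lambda X$. Both $\gamma^{-1}$ and $\sum_{ij}|\Lambda_{ij}|$ are $O(1+\tau)$. Hence $|W|$ and $\operatorname{tr}V^2$ are $O((1+\tau)^2|X|^2)$.

In both coordinate systems $\operatorname{tr}V=0$. The inequality $0\le x-\log(1+x)\le x^2/(2\gamma)$, valid for $x\ge\gamma-1$, therefore yields

$$0\le\omega_G-\omega_{S_r^2}\le C(1+\tau)^3|X|^2\omega_G.$$

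By (5), replacing $\langle\cdot\rangle$ by $\langle\cdot\rangle_r$ changes the average of a bounded function by $O(|X|^2)$.

Next let $D_u=\operatorname{diag}(\sqrt u,1,\dots,1)$, and let $S_u^{-1}$ denote the inverse on $\mathbf 1^\perp$. The matrices $D_u^{-1}S_u$ and $S_u^{-1}D_u$ have bounded absolute row sums. Also $|D_u^{-1}S_u^2D_u^{-1}-I|=O(B^{-1/2})$ and $\Phi(D_uND_u)=D_u\Phi(N)D_u$. Near $I$, each entry of $\Phi$ is a fixed smooth function of at most three entries. Thus

$$Y\mapsto S_u^{-1}\Phi\big(S_u(P+Y)S_u\big)S_u^{-1}$$

has uniformly bounded first and second derivatives in the norm $|\cdot|$, for small $|Y|$. As $u\le r$, the same holds with outer factors $S_r^{-1}$.

We may therefore expand $\Phi$ in (7) when $\tau\le|X|^{-1/4}$, where $|W|=O(|X|^{3/2})$. The remaining values of $\tau$ have mass $O(|X|^5)$ by (5). There $S_r^{-1}\Phi(G^{(t)})S_r^{-1}$ has bounded entries, because $G^{(t)}\preceq G$. These values only affect the error terms.

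*Proof of Lemma 2.* Here $\gamma=\gamma_0$ and $W\preceq2tX^2$. Therefore $|W|\le C\tau(|X|^2/B+|E|^2)=O(\tau\mathcal E)$. The matrix $P+\gamma_0X$ has

$$s_i^2=1-\tfrac1B+(1-\tfrac2B)\gamma_0\delta_i,\qquad\rho_{ij}=-\tfrac1{B-1}+O(|E|+|\delta|/B)\quad(i\ne j).$$

Thus $Ps=\gamma_0\delta/2+O(|\delta|^2+|\delta|/B)$. For $i\neq j$ we get $H_{ij}=h_0+O(\mathcal E)$, where $h_0=O(B^{-2})$ does not depend on $i,j$. Substituting in (2) and averaging gives

$$\mathcal T(G)=\langle\gamma_0\rangle\big(1-\tfrac{d_0}B-h_0\big)P+P\operatorname{diag}\Big(\langle\gamma_0^2\rangle\big(1-\tfrac{2d_0}B\big)\delta+q\delta^2+O(\mathcal E)\Big)P+\tilde E,$$

where $\tilde E=d_1\langle\gamma_0^2\rangle E+O(|X|^2+\mathcal E)$ has zero diagonal and zero row sums. Direct integration gives $\langle\gamma_0^2\rangle_1/\langle\gamma_0\rangle_1=(B-1)/(B+1)$. After normalizing the trace, the coefficient of $\delta$ is $1-(2+d_0)/B+O(B^{-2}+|X|^2)$, which proves the lemma. ∎

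*Proof of Lemma 3.* The matrix $S_u^2$ has $s_1^2=u(1-1/B)$ and

$$s_2^2=\dots=s_B^2=1-\frac1B+\frac{u-1}{B(B-1)},\qquad\rho_{12}=O(\sqrt u/B),\qquad\rho_{23}=O(1/B).$$

By symmetry, $P\Phi(S_u^2)P=F_\parallel(u)ff^{\mathsf T}+F_\perp(u)Q$, and (2) gives

$$\begin{aligned}
F_\parallel&=d_1u+\tfrac{B-1}B\big(d_0s_1^2+d_2(s_1-s_2)^2-2H_{12}\big)+\tfrac{d_0}Bs_2^2+\tfrac{B-2}BH_{23},\\
F_\perp&=d_1+d_0s_2^2-H_{23}.
\end{aligned}$$

Consequently $F_\parallel(1)=F_\perp(1)$ and

$$\partial_uF_\parallel=1+d_2(1-u^{-1/2})+O(1/B),\qquad F_\perp=1+O(1/B),\qquad\partial_uF_\perp=O(B^{-2}).$$

Define $\varphi(r)=\langle\gamma_0F_\parallel\rangle_r/\langle\gamma_0F_\perp\rangle_r$. Integrating the derivatives from $u=1$ gives (6). Here the factor $\gamma_0$ can be dropped because $\langle\tau(u-1)\rangle_r\le C(r-1)\le C\langle u-1\rangle_r$.

For $r=aB$, the weight tends to $e^{-\tau}(1+2a\tau)^{-1/2}$, and $F_\parallel/B$ tends to $(1+d_2)a/(1+2a\tau)$. Their derivatives in $a$ also converge, with domination by (5). The $C^1$ limit follows from

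$$\int_0^\infty\frac{e^{-\tau}\,d\tau}{(1+2a\tau)^{1/2}}=J(a),\qquad\int_0^\infty\frac{a\,e^{-\tau}\,d\tau}{(1+2a\tau)^{3/2}}=1-J(a).$$

It remains to compute the linear terms. By (7), the first order perturbation of $G^{(t)}/\gamma_0$ around $S_u^2$ is

$$N=\gamma\sqrt r\,(f\beta^{\mathsf T}+\beta f^{\mathsf T})+\gamma_0\Delta.$$

Its diagonal $w$ has $w_1=0$, zero sum, and $w=\delta-2\gamma\sqrt r\,\beta/B+O((1+\tau)|X|/B)$. The resulting variation of $\Phi$ is

$$\dot\Phi=d_1N+d_0\operatorname{diag}(w)+\frac{d_2}{2s_2}(sw^{\mathsf T}+ws^{\mathsf T})+\dot H,$$

where $\dot H$ has zero diagonal. Since $d\psi/d\rho=O(|\rho|)$, we have $\dot H_{1j}=O(u|X|/B)$ and $\dot H_{jk}=O(|X|/B)$ for $j,k\ge2$. Using $Qs=0$ and $s^{\mathsf T}f=\sqrt u-1+O(\sqrt u/B)$, we obtain

$$\begin{aligned}
Q\dot\Phi Q&=d_1\gamma_0\Delta+d_0Q\operatorname{diag}(w)Q+O(|X|/B),\\
Q\dot\Phi f&=d_1\gamma\sqrt r\,\beta+\tfrac{d_2}2(\sqrt u-1)\delta+O\big((1+\tau)\sqrt{r/B}\,|X|\big).
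\end{aligned}$$

The linear forms $f^{\mathsf T}\dot\Phi f$ and $\operatorname{tr}Q\dot\Phi Q$ vanish. Indeed, they are invariant under permutations of $\{2,\dots,B\}$, and $X$ averages to zero under these permutations.

Now multiply by $\gamma_0$, average, and divide by the normalizing factor $1+O(1/B+|X|^2)$. Since $\varphi(r)\asymp r$, the stated formulas follow. ∎

### A.3 The input batch, and proof of part (i)

Let $(\delta,E)$ be the symmetric coordinates of $G_0$. Label the samples so that $\alpha:=\delta_1\ge\delta_2\ge\cdots$.

By Bernstein's inequality, with high probability the off-diagonal entries $x_i^{\mathsf T}x_j/p$ are $O(\sqrt{\log B/p})$. Their row averages, and the average of $\|x_i\|^2/p-1$, are $O(\sqrt{\log B/(Bp)})$. Hence

$$\delta_i=\|x_i\|^2/p-1+O\big(\sqrt{\log B/(Bp)}\big).$$

Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) states that both tails of $(\|x_i\|^2-p)/\sqrt{\nu p}$ are asymptotic to the standard Gaussian tails, uniformly up to level $o(p^{1/6})$. This range includes the levels $O(\sqrt{\log B})$. The extreme order statistics therefore have the same Poisson limit as for Gaussian variables, and we get:

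- **(D1)** $\alpha=(1+o(1))\sqrt{2\nu\log B/p}$, $|\delta|=(1+o(1))\alpha$ and $|E|=O(\alpha)$.
- **(D2)** $\overline{\delta^2}=o(\alpha^2)$, and the fraction of indices with $\delta_j>\alpha/4$ is $o(1/\log B)$.
- **(D3)** For each fixed $j$, sample $j$ is the $j$-th longest input, and $(1-\delta_j/\alpha)\log B\to g_j$, where $0=g_1<g_2<\cdots$ and $g_j\to\infty$.

The limits in (D3) hold jointly in law, with $g_j=\frac12\log(\Pi_j/\Pi_1)$ for the arrival times $\Pi_j$ of a unit Poisson process. The other statements hold in probability.

By Skorokhod's representation, drawing the data conditionally on these statistics, we may assume that all of them hold almost surely. It is thus enough to prove the theorem, for large $B$, along a deterministic sequence of batches satisfying (D1)–(D3). Note that $\alpha\le B^{-c_0/3}$ and $b/\alpha=(1+o(1))\sqrt{p/p_*}$.

*Proof of (i).* Initially $|\delta|\le(1-c)b$ and $|E|=O(1/B)$. By Lemma 2, the bound on $E$ persists while $|\delta|\le b$. Since $|\delta_i^2-\overline{\delta^2}|\le|\delta|^2$, we then have

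$$|\delta'|\le(1-qb+q|\delta|)\,|\delta|+O(|E|/B+|\delta|/B^2),\qquad|E'|\le d_1|E|+O(|X|/B).$$

By induction, $|\delta|+B^{-1/2}|E|$ decreases by a factor $1-c/B$ at every layer. ∎

### A.4 Growth of the largest norms

From now on $p\le(1-\varepsilon)p_*$, so that $\alpha\ge(1+c)b$ and $\ell_*\asymp1/\alpha$. Set

$$L=\max(\alpha\log B,\,B^{-1/2}).$$

In case (ii), $\alpha\log B=o(L)$. In case (iii), $L=\alpha\log B\gg B^{-1/2}$.

**Lemma 4.** There is a depth $\ell_1=(1+o(1))\ell_*$ up to which $|X|=O(L)$, and at which

$$\delta_1=(1+o(1))L,\qquad|E|=O(L^2),\qquad\overline{\delta^2}=o(L^2),\qquad\min_j\delta_j\ge-o(L).$$

At this depth, $\max_{j\ge2}\delta_j\le o(L)$ in case (ii). In case (iii), for each fixed $j$, both $\delta_j$ and $\max_{i\ge j}\delta_i$ equal $L/(1+g_j)+o(L)$.

*Proof.* First run $\lceil C\log B\rceil$ layers. By Lemma 2, this reduces $|E|$ to $O(\alpha^2)$ and changes $\delta$ by $O(\alpha^2\log B)=o(\alpha/\log B)$. Thus (D1)–(D3) still hold, and we restart from there.

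Write $A=\delta_1$, $z_j=\delta_j/A$ and $m=\overline{z^2}$. Let $\ell_1$ be the first depth with $A\ge L$. Until then, we maintain by induction that:

- $A$ increases and $|E|\le CA^2$;
- $-2\le z_j<1$ for $j\ge2$;
- $m$ is below a small constant.

Under these conditions $\mathcal E=O(A^3)$, and Lemma 2 gives

$$A'=A+qA(A-b-mA)+O(A^3),\qquad z_j'=z_j-qA(1-z_j)(z_j+m)+O(A^2).\tag{8}$$

In particular $A'-A\asymp A^2$, and the bound on $E$ is preserved. Summing over layers gives $\sum A^2=O(L)$ and $\sum A=O(\log B)$. The full sum $\sum A$ up to $\ell_1$ is at least $c\log(L/\alpha)$, which tends to infinity.

*The mean square.* The drift of $z_j$ in (8) is nonpositive when $z_j\ge0$. So, from any layer on, $z_j$ never exceeds its current positive part by more than $o(1)$. By (D2), the fraction of indices with $z_j>1/2$ stays below some $\pi_B=o(1/\log B)$. Using $\bar z=0$, $m\le1/4$ and $\overline{z^2(1-z)}\ge(m-\pi_B)/2$, we get

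$$m'=m-2qA\big(\overline{z^2(1-z)}-m^2\big)+O(A^2)\le m-\tfrac q2Am+qA\pi_B+O(A^2).$$

Summation yields $m=o(1)$ uniformly, and $\sum Am=o(1)$.

*Negative coordinates.* Fix a small $\eta>0$. When $z_j\le-\eta$, its drift is at least $qA\eta/2$. Hence $z_j\ge-2$ persists, and $z_j\ge-\eta-o(1)$ at depth $\ell_1$.

*Positive coordinates.* For $j\ge2$, put $U_j=Az_j/(1-z_j)$. While $z_j\ge\eta$ and $U_j=O(\alpha\log B)$, equation (8) gives

$$\log\frac{A'}A=qA-qb+O(Am+A^2),\qquad\log\frac{z_j'}{z_j}=-qA(1-z_j)+O_\eta(Am+A^2),$$

$$\log\frac{1-z_j'}{1-z_j}=qAz_j+O\Big(Am+\frac{A^2}{1-z_j}\Big).$$

The terms of order $A$ cancel in $\log U_j$, leaving

$$\log(U_j'/U_j)=-qb+O_\eta(Am+AU_j).$$

The accumulated error is $o(1)+O(\alpha\log^2B)=o(1)$. So $U_j$ equals $(1+o(1))e^{-qb\ell}$ times its initial value, for as long as $z_j\ge\eta$. In particular $z_j<1$, which closes the induction.

By (D3), the initial value of $U_j$ is $(1+o(1))\alpha\log B/g_j$ for fixed $j$, and this also bounds $U_i$ for all $i\ge j$. A coordinate that falls below $\eta$ stays below $\eta+o(1)$. Since $\eta$ is arbitrary, the upper bounds on $\delta_j$ follow in both cases.

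In case (iii), $b=o(\alpha)$ and $\ell_1=O(1/\alpha)$, so $e^{-qb\ell}=1-o(1)$. Choose $\eta<1/(2+2g_j)$. Then $z_j$ never falls below $\eta$, and $z_j\to1/(1+g_j)$ at depth $\ell_1$.

Finally, (8) gives

$$\ell_1=(1+o(1))\int_\alpha^L\frac{dA}{qA(A-b)}=(1+o(1))\,\ell_*.\qquad∎$$

Since $L\to0$, this proves the statement of Theorem 1 about the depths $\ell\le(1-\varepsilon)\ell_*$.

### A.5 Proof of part (ii)

Here $L=B^{-1/2}$. By Lemma 4, $\hat G_{\ell_1}=P+Lff^{\mathsf T}+o(L)$ entrywise. In outlier coordinates, this means

$$r=1+(1+o(1))B^{-1/2},\qquad|X|=o(B^{-1/2}).$$

*Escape of the outlier.* By (6), $\varphi(r)\ge(1-C/B)\,r\langle\gamma\rangle_r$. Therefore $\theta_2\le d_1+O(1/B)$. Also $\theta_3=O(1)$ and $\theta_1=O(B^{-1/2})$.

For a small constant $c_1$, Lemma 3 shows that $\max(|\delta|,|E|,c_1|\beta|)$ grows by at most a factor $1+C/\sqrt B$ per layer, while $|X|\le B^{-1/2}$. Thus $|X|$ remains $o(B^{-1/2})$ for $O(\sqrt B)$ layers, provided $1\le r\le2a_*B$.

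In (6), use $\gamma\ge1-2\tau r/B$, $(\sqrt u-1)^2\ge(u-1)^2/(4r)$ and $\langle\gamma^2\rangle_r\ge c$. This gives

$$\varphi(r)-r\ge(r-1)\Big(c\,\frac{r-1}r-C\,\frac rB\Big).$$

For a small constant $a_0$ and $1+\frac12B^{-1/2}\le r\le a_0B$, it follows that $r'-r\ge c(r-1)^2/r$. We also have $r'\le Cr\le a_*B$ in this range. So $r$ reaches $2$ in $O(\sqrt B)$ layers, and $a_0B$ in $O(\log B)$ further layers.

From then on, $r'/B=\varphi_\infty(r/B)+o(1)$. By Lemma 1, $r/B$ stays below $2a_*$ and enters any fixed neighborhood of $a_*$ in $O(1)$ further layers. The total time is $O(\sqrt B)=o(\ell_*)$.

*Convergence.* By Lemmas 1 and 3, $\varphi$ has a fixed point $r_*=(a_*+o(1))B$. Its slope has modulus at most some $\vartheta<1$ when $r/B$ is in a small fixed neighborhood of $a_*$.

In this neighborhood $\theta_1\asymp B^{-1/2}$, while $\theta_2$ and $\theta_3$ converge uniformly to continuous functions of $r/B$. Let $\mu>0$ be the limit of $\theta_3/(1-\theta_2)$ at $a_*$. Set

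$$\zeta=\beta-\mu\delta,\qquad n=\max(|\delta|,\,|E|,\,2|\zeta|/\mu).$$

Lemma 3 becomes

$$\begin{aligned}
\delta'&=(1-\theta_1\mu)\delta-\theta_1\zeta+O(n^2+n/B),\\
\zeta'&=\theta_2\zeta+\big(\theta_3-(1-\theta_2)\mu\big)\delta+O(n^2+n/\sqrt B).
\end{aligned}$$

Hence $|\delta'|\le(1-\theta_1\mu/2+O(n+1/B))\,n$. If the neighborhood is small enough, then $|E'|$ and $2|\zeta'|/\mu$ are at most $(1-c)n$. Since $n=o(B^{-1/2})$, we conclude that

$$n'\le(1-c/\sqrt B)\,n,\qquad|r'-r_*|\le\vartheta|r-r_*|+O(Bn^2).$$

These inequalities keep the orbit in the neighborhood, and they give $X\to0$ and $r\to r_*$. Finally, $\mathcal S_1=r(1-1/B)/(r+B-2)$, which proves (ii). ∎

### A.6 Proof of part (iii)

Several samples now escape, with correlations that we do not track. Instead we follow the part of each sample's variance that the other samples cannot explain. The tool is the Schur product theorem, which Agarwal et al. (2021) use in a related way to bound smallest eigenvalues of deep kernels.

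Fix $\lambda\in(0,\frac12]$ and $M\geq2$. Call $G$ *regular* if $G\mathbf 1=0$, $G\succeq\lambda P$ and $\operatorname{tr}G\le MB$. Constants may now depend on $\lambda$ and $M$. We iterate $G'=\mathcal T(G)$ without normalizing. With $G^+$ the pseudo-inverse, define

$$v_j=\min\{a^{\mathsf T}Ga:\ a\perp\mathbf 1,\ a_j=1\}=\frac1{G^+_{jj}},\qquad\chi_j=1-\Big(1-\frac1B\Big)^2\frac{v_j}{s_j^2}.$$

By definition, $G-v_jPe_je_j^{\mathsf T}P\succeq0$. Thus $\chi_j\in[0,1]$ and $\lambda\le v_j\le2MB$.

**Lemma 5.** Let $G$ be regular and $G'\succeq\lambda P$. Fix $j$ and omit it from $v_j$ and $\chi_j$. Then

$$v'\ge cv,\qquad v'\ge v\,(1+c\chi-Cv/B).\tag{9}$$

For $\lambda\le w\le v$, we have $v'\ge w(1-Cw/B)$. If in addition $G'$ is regular and $G''\succeq\lambda P$, then

$$v''\ge w\Big(1+c\big(1-\bar s/\sqrt w\big)_+^2-Cw/B\Big),\tag{10}$$

where $\bar s$ is computed from $G$.

*Proof.* A subscript $t$ refers to $G^{(t)}$.

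*Rescaling.* Since $(G^{(t)})^+=G^++2tP$, we have $1/v_t=1/v+2t(1-1/B)$. Let $\kappa$ be the spectral measure of $G$ at the unit vector $Pe_j/\|Pe_j\|$. Then

$$\frac\chi{1-\chi}=\frac12\iint\frac{(x-y)^2}{xy}\,d\kappa(x)\,d\kappa(y).$$

Passing to $G^{(t)}$ divides the integrand by $(1+2tx)(1+2ty)$. So $(1+2M\tau)^{-2}\chi\le\chi_t\le\chi$. With (5), we get

$$\langle v_t\rangle\ge\max\big(cv,\ v(1-Cv/B)\big),\qquad\langle v_t\chi_t\rangle\ge cv\chi.\tag{11}$$

As $\Phi(G^{(t)})\succeq d_1G^{(t)}$, the first inequality in (9) follows.

*Activation.* For the second inequality we may assume $v'\le2v$. Let $a$ attain the minimum defining $v'$. Then $\|a\|^2\le2v/\lambda$, so $\sum_i|a_i|\le C\sqrt{Bv}$.

Let $D=\operatorname{diag}(s_t)$, let $R$ be the correlation matrix of $G^{(t)}$, and put

$$R^\circ=R-v_tD^{-1}Pe_je_j^{\mathsf T}PD^{-1}.$$

Then $0\preceq R^\circ\preceq R$ and $R^\circ_{jj}=\chi_t$. Also $G^{(t)}\succeq\lambda_tP$ with $\lambda_t=\lambda/(1+2t\lambda)$, and $v_t/\lambda_t\le2v/\lambda$. For $i\ne j$, this gives

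$$|R^\circ_{ij}|\le\sqrt\chi,\qquad|R_{ij}|\le\sqrt\chi+C\sqrt v/B.\tag{12}$$

Let $N=D(\psi[R]-\psi[R^\circ])D$, with $\psi$ applied entrywise. By the Schur product theorem, $H_t\succeq N\succeq0$. Moreover,

$$N_{jj}\ge d_0s_{j,t}^2(1-\chi_t^2)=d_0(1-\tfrac1B)^2v_t(1+\chi_t),\qquad|N_{ij}|\le C\frac vB\Big(\sqrt\chi+\frac{\sqrt v}B\Big)\quad(i\neq j).$$

Since $a_j=1$ and $N\succeq0$, we have $a^{\mathsf T}Na\ge N_{jj}-2\sum_{i\ne j}|a_i||N_{ij}|$. Adding $d_1a^{\mathsf T}G^{(t)}a\ge d_1v_t$ and averaging with (11) gives

$$v'\ge v\big(1+c\chi-C\sqrt{\chi v/B}-Cv/B\big).$$

Young's inequality absorbs the square root and proves (9). The bound $v'\ge w(1-Cw/B)$ follows from the first part of (9) if $cv\ge w$, and from the second part otherwise.

*The diagonal.* Let $\bar H_j$ be the average of row $j$ of $H$, and $\bar H$ the average of all its entries. Both are nonnegative. For a centered covariance matrix, (2) gives

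$$(P\Phi P)_{jj}=s_j^2+d_2(s_j-\bar s)^2-2\bar H_j+\bar H.\tag{13}$$

Apply this to $G^{(t)}$. We have $\bar s_t\le\bar s\le\sqrt M$ and $s_{j,t}\ge\sqrt v\,(1-C(1+\tau)v/B)$. If $\chi\le1/2$, then $s_{j,t}^2\le2v$, and (12) gives $\bar H_j\le Cv(\chi+1/B)$. Averaging, we obtain

$$G'_{jj}\ge v\big(1+d_2(1-\bar s/\sqrt v)_+^2-C_1\chi-Cv/B\big).\tag{14}$$

For $\chi>1/2$ this holds trivially once $C_1$ is large.

*Two layers.* To prove (10), we may assume that $w/B$ is small. By the first part of (9), we may also assume that $v$ and $v'$ are $O(w)$. Put $\iota=\frac{d_2}4(1-\bar s/\sqrt w)_+^2$, which is at most $\frac12$.

If $C_1\chi\ge\iota$ or $v'\ge(1+\iota)v$, the gain occurs in the first layer. By (9), the second layer loses at most a factor $1-Cw/B$.

Otherwise, (14) gives $\chi'\ge1-v'/G'_{jj}\ge\iota/2-Cw/B$. Then the first layer loses at most a factor $1-Cw/B$, and (9) yields the gain in the second. ∎

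The next lemma controls the samples that have not escaped.

**Lemma 6.** Let $G$ be regular, with $v_j\ge1-\eta$ for all $j$, where $B^{-1/2}\le\eta\le1/10$. Put $y_j=\eta+(s_j-1)_+$. Then

$$y_j'\le y_j+C(y_j^2+\bar y^2).$$

Moreover, if $G\succeq\lambda_1P$ with $\lambda_1\le1$, then $G'\succeq\lambda_1(1-C\bar y)P$.

*Proof.* The values $\tau>\sqrt B$ have mass $O(B^{-10})$. On them the integrand in (3) is positive semidefinite with entries $O(B)$, so they are negligible for both claims.

Let $\tau\le\sqrt B$, so that $t\le\eta$. Then $v_{j,t}\ge1-3\eta$ and $1-3\eta\le s_{j,t}\le s_j$. Hence $|s_{j,t}-1|\le3y_j$ and $s_{j,t}\chi_{j,t}\le Cy_j$.

With $R$ and $D$ as in the previous proof, put

$$N=(R-I)^2(I+R)^{-1}=R-3I+4(I+R)^{-1}.$$

Then $N\succeq0$, $R\preceq3I+N$ and $N_{jj}\le2$. We also have $R\succeq zz^{\mathsf T}$ for $z=\sqrt{v_{j,t}}\,D^{-1}Pe_j$. This vector satisfies $z_j^2=1-\chi_{j,t}$ and $\|z\|^2\le1+Cv_{j,t}/B$. Therefore

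$$N_{jj}\le2-\frac{4z_j^2}{1+\|z\|^2}\le2\chi_{j,t}+Cv_{j,t}/B.$$

Use this bound when $s_{j,t}\le2$, and $N_{jj}\le2$ otherwise. In both cases $s_{j,t}N_{jj}\le Cy_j$. It follows that $\|R\|\le3+\operatorname{tr}N\le CB\bar y$, and that

$$\bar H_t\le\frac{d_0}{B^2}\|D^{1/2}RD^{1/2}\|_F^2\le\frac{d_0}{B^2}\big(3\|D\|_F+\operatorname{tr}DN\big)^2\le C\bar y^2.$$

Now (13) gives $G'_{jj}\le s_j^2+C(y_j^2+\bar y^2)$, which implies the first claim.

For the second, $G^{(t)}\succeq\lambda_1(1-2\eta)P$. The Schur product theorem, which also gives $\|R^{\circ(k-1)}\|\le\|R\|$, yields

$$H_t=\sum_k\psi_k\,G^{(t)}\circ R^{\circ(k-1)}\succeq\lambda_1(1-2\eta)\sum_k\psi_k\Big(I-\frac{R^{\circ(k-1)}}B\Big)\succeq d_0\lambda_1(1-C\bar y)I.$$

Add $d_1G^{(t)}$, center, and average. ∎

*Proof of (iii).* Recall that $B^{-1/2}\ll L\le B^{-c}$.

**Step 1: preparation.** Starting from $\hat G_{\ell_1}$, apply $\mathcal T$ for $\lceil C\log B\rceil$ layers. By Lemma 2, the matrices remain $P+O(L)$ entrywise. Each diagonal entry changes by $O(L^2)$ per layer, hence by $o(L)$ in total.

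For $\tau\le1$, the off-diagonal correlations of $G^{(t)}$ are $O(L)$ by (7). Choose a fixed even $k_1$ with $BL^{k_1}\to0$. Then $R^{\circ k_1}\succeq I/2$, so $H_t\succeq cI$. By (5), all these iterates satisfy $G\succeq2\lambda P$ for a constant $\lambda>0$, which we now fix.

In particular, $1-\chi_j\ge\lambda$. Inequality (9) gives

$$1-\chi_j'\ge(1-\chi_j)\big(1+c\chi_j-O(L^2)\big),\qquad\text{so}\qquad\chi_j'\le(1-c\lambda)\chi_j+O(L^2).$$

At the end of these layers, $\chi_j=O(L^2)$ for every $j$.

By Lemma 4, we can therefore choose $\eta$ with $B^{-1/2}\ll\eta\ll L$ such that the resulting matrix has the following properties:

- $v_j\ge1-\eta/2$ for all $j$, and $\bar y=o(L)$;
- for each fixed $k_0$, $\min_{j\le k_0}v_j\ge w_0:=1+L/(2+2g_{k_0})$;
- for each fixed $K$, $\max_{j>K}y_j\le L/(1+g_K)$.

**Step 2: all but $K$ samples stay small.** Fix $M$ and a constant $\Theta\ge1$. Consider the next $\lceil\Theta/L\rceil$ layers, stopped at the first one where $\operatorname{tr}G>MB$. Let $Y_{\max}$ and $Y_{\rm av}$ be the maximum and the average of $y_j$ over $j>K$.

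We claim that, for $K$ large enough in terms of $M$ and $\Theta$, the following hold up to and including the stopping layer:

- $G\succeq\lambda P$ and $v_j\ge1-\eta$ for all $j$;
- $Y_{\max}$ and $Y_{\rm av}$ are at most twice their starting values.

We argue by induction. Before the stopping layer, the first $K$ samples contribute $O(K/\sqrt B)=o(\eta)$ to $\bar y$. Hence $\bar y\le2Y_{\rm av}=o(L)$.

By Lemma 6, the lower bound $2\lambda$ on the spectrum loses in total a factor $(1-o(L))^{O(1/L)}=1-o(1)$. By Lemma 5, the lower bound on the $v_j$ loses in total $O(1/(LB))=o(\eta)$.

By Lemma 6 again, $Y_{\max}$ and $Y_{\rm av}$ grow by at most a factor $1+CY_{\max}$ per layer, with $C$ independent of $K$. Their total growth is thus at most $\exp(C\Theta/(1+g_K))$. Since $g_K\to\infty$, this is below $2$ for large $K$, and the claim follows. In particular, $\bar s\le1+o(L)$ before the stopping layer.

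**Step 3: the trace exceeds $MB$.** Suppose that the stopping never occurs. We have $\bar s\le1+o(L)$ and $L^2\gg1/B$. By (10), there are then constants $c_2,c_3>0$, independent of $k_0$, $\Theta$ and $K$, such that for large $B$

$$w_0\le w\le c_3B,\quad v_j\ge w\qquad\Longrightarrow\qquad v_j''\ge w\big(1+c_2\min(w-1,1)^2\big).$$

Choose $k_0>2M/c_3$. Iterate this implication from $w_0$, capping $w$ at $c_3B$. After $O((1+g_{k_0})/L+\log B)$ layers, all of $v_1,\dots,v_{k_0}$ are at least $c_3B$.

Choose $\Theta$ so that this takes fewer than $\Theta/L$ layers, and then choose $K$ as in Step 2. At that depth $\operatorname{tr}G\ge k_0c_3B/2>MB$, a contradiction.

**Step 4: conclusion.** The trace therefore exceeds $MB$ at a depth

$$\ell=\ell_1+O(\log B+1/L)=(1+o(1))\,\ell_*.$$

At the first such depth, Step 2 gives $\sum_{j>K}G_{jj}\le2B$, so $\mathcal S_K(\ell)\ge1-2/M$. Take $M=2/\varepsilon$. Since $K$ does not depend on $B$, we have $k(B)\ge K$ for large $B$. This proves (iii) and completes the proof of Theorem 1. ∎
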